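# The Communication Cost of Privacy Amplification by Decentralization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decentralized protocols can match a trusted curator without computational assumptions because each participant sees only part of the traffic. We determine how much traffic must be hidden. Suppose that a coalition may contain 51% of the users, and that users exchange $b\ge1$ private bits on average. We prove that every protocol satisfying network differential privacy extracts only $O(b)$ units of Fisher information per user. This holds for every statistical model, any number of rounds, any time-evolving topology and unlimited public communication. For histograms with $L\le n$ bins and constant $\varepsilon$, the optimal mean squared error per bin is therefore $\tilde\Theta(n/b)$ until $b$ is about $L$. Against 49% of the users, polylogarithmic $b$ already gives the error of a curator. It also follows that emulating a shuffler against a colluding majority costs $\Omega(n^2)$ bits. A second argument shows that curator-level averaging of high-dimensional vectors requires a number of bits per user linear in the dimension.

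## 1 INTRODUCTION

Cyffers and Bellet (2022) introduced network differential privacy (network DP), which protects each user against what the others actually observe. They showed that a token walking on a graph computes sums and histograms with a variance about $n$ times smaller than under local DP (LDP). Their algorithms are light, but tolerate few colluders. They asked for the fundamental limits of network DP, and whether sparse time-evolving topologies could resist larger coalitions.

Resistance to collusion is easy if communication is free: users secret-share their contributions and reveal a noisy sum. However, a user holding one of $L$ symbols then sends $L$ numbers instead of $\log L$ bits. Since scalability is the main reason to decentralize, we ask whether accuracy, resistance to collusion and low communication can be achieved together.

**Related work.** Network DP guarantees are known for gossip (Cyffers et al., 2022; Koskela and Kulkarni, 2025) and for random walks on general graphs (Cyffers et al., 2024). Masks or correlated noise handle large coalitions (Bell et al., 2020; Sabater et al., 2022; Allouah et al., 2024), with messages as long as the output. Ghazi et al. (2024) bound the error of summation on trust graphs, without communication constraints.

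Existing communication lower bounds for private aggregation restrict the protocol. Beimel et al. (2008) assume a communication pattern fixed in advance, which random topologies escape. Chen et al. (2022, 2023a) assume that a server receives a modular sum of the users' messages. Without that restriction, a trusted server allows very strong compression (Chen et al., 2023b).

Cryptography offers closer analogues. Two additive shares of a one-hot vector must be long, by the bound for two-query locally decodable codes (Goldreich et al., 2006), unless security is only computational (Gilboa and Ishai, 2014). Damgård et al. (2019) prove communication lower bounds for secure computation by placing one party between two coalitions, a viewpoint we share. These results concern exact functionalities. They do not cover protocols that may leak a little and output any approximation.

Finally, Barnes et al. (2020a,b) bound the Fisher information per user by $2^b$ for $b$-bit messages and by $O(\varepsilon^2)$ under LDP. We give the corresponding bound for network DP.

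**Our contributions.** Our main result is that, against a colluding majority, *each private bit buys only a constant amount of Fisher information*. Short messages alone would allow exponentially more. The result needs no assumption on the form of the protocol. It also applies to small coalitions on thin graphs and to two-server systems.

For histograms with $L\le n$, constant $\varepsilon$ and $\delta=1/\mathrm{poly}(n)$, we obtain the following picture.

| Colluders | Private bits per user | Mean squared error per bin |
|---|---|---|
| at most 49% | $\mathrm{polylog}(n)$ | $O(1)$ |
| 51% to 99% | $1\le b\ll L$ | $\tilde\Theta(n/b)$ |
| 51% to 99% | $\tilde O(L)$ | $\tilde O(1)$ |

LDP has error $\Theta(n)$. In the middle row, *the best possible amplification factor is thus the number of private bits per user*, up to logarithms. For $L=n$, the cost of matching a curator jumps exponentially when the coalition passes one half. We also prove a lower bound for averaging vectors, which is tight in a range that includes curator-level accuracy.

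The lower bounds are the contribution of this paper. The matching protocols combine known tools.

**Paper outline.** Section 2 defines the model. Section 3 states the lower bounds and Section 4 the matching protocols. Section 5 lists open questions. Complete proofs are in the appendix.

## 2 NETWORK DP AND COMMUNICATION MODEL

Each user $u\in V=\{1,\dots,n\}$ holds an input $x_u$ and an independent private random tape. Users are honest-but-curious and computationally unbounded.

**Protocols.** In each round, a user may send finite strings privately to other users and may broadcast a finite string. Every message is labeled by its round, sender and receiver. Contents and recipients may depend on everything the sender knows. The topology can therefore be random, data-dependent and unknown to third parties. Public coins can be broadcast. The protocol ends, almost surely, with the broadcast of an output $Y$.

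**Network DP.** The view $\mathcal O_S$ of a coalition $S$ consists of its inputs and tapes, its private messages, and all broadcasts. Unless stated otherwise, the admissible coalitions are the sets of size at most $c$, including the empty set.

**Definition 1** (Network DP with collusions, after Cyffers and Bellet). A protocol is $(c,\varepsilon,\delta)$-network DP if, for every admissible $S$, every $u\notin S$, all inputs $x,x'$ differing only at $u$, and every event $E$,
$$\mathbb P_x(\mathcal O_S\in E)\le e^\varepsilon\,\mathbb P_{x'}(\mathcal O_S\in E)+\delta .$$

**Communication.** We charge only for private messages, which makes the lower bounds stronger.

**Definition 2** (Cost). Encode the list of labeled private messages sent or received by $u$ with a prefix-free code, which may depend on the broadcasts. Let $\ell_u$ be the resulting length. The protocol has cost $b$ if $\frac1n\sum_u\mathbb E\ell_u\le b$ on every input.

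This is the usual bit count when the schedule is public. Otherwise it includes a header for each message.

**Cuts.** For $A\subseteq V$, the *cut transcript* $T(A)$ lists all broadcasts and all private messages between $A$ and $V\setminus A$.

We write $|\cdot|$ for the Euclidean norm and $\|Z\|^2=\mathbb E|Z|^2$. Entropies are in nats. The notation $\tilde O$ hides powers of $\ln(nd/\varepsilon\delta)$, with $d=L$ for histograms.

## 3 LIMITS OF AMPLIFICATION

### 3.1 A Bound for All Statistical Models

Our argument moves users across a cut one at a time.

**Definition 3** (Sweep). A sweep through users $u_1,\dots,u_m$ is a chain of sets $A_j=A_{j-1}\sqcup\{u_j\}$ with the following property. For every $j$, each of $T(A_{j-1})$ and $T(A_j)$ is determined by the view of some admissible coalition not containing $u_j$.

The two coalitions may differ, and together the two transcripts may reveal $x_{u_j}$.

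**Theorem 1.** *Consider a protocol satisfying Definition 1 and a sweep through $u_1,\dots,u_m$. Let all inputs be independent, and put $b_u=\mathbb E\ell_u$. For each $j$, let $f_j=f_j(x_{u_j})\in\mathbb R^d$ have mean zero and covariance at most $I_d$. Then*
$$\Big\|\mathbb E\Big[\sum_{j=1}^m f_j\,\Big|\,Y\Big]\Big\|^2\le\sum_{j=1}^m\big(12e^\varepsilon(b_{u_j}+1)+8\delta d\big).$$

With a trusted curator, the left side can be close to $md$. The proof rests on the following lemma.

**Lemma 1.** *Let $T,T'$ be discrete random variables, and let $R$ be both a function of $T$ and a function of $T'$. Let $Z\in\mathbb R^d$ satisfy $\mathbb E[ZZ^\top|T]\preceq\kappa I$ and $\mathbb E[ZZ^\top|T']\preceq\kappa I$. Put $\mathcal H=\ln2+\frac12H(T|R)+\frac12H(T'|R)$. Then, for all square-integrable $\varphi,\psi$,*
$$\big(\mathbb E\langle Z,\varphi(T)-\psi(T')\rangle\big)^2\le4\kappa\mathcal H\,\|\varphi(T)-\psi(T')\|^2 .$$

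*Sketch of proof of Theorem 1* (see Appendices A and B). The estimates of $\sum_i f_i$ available to $A_0,A_1,\dots$ form a martingale. Its $j$-th increment has the form $f_j-(\varphi(T)-\psi(T'))$, where $T$ and $T'$ are consecutive cut transcripts. An accurate output forces these increments to be small. But both transcripts are private for $u_j$, and they differ only in the messages of $u_j$. By Lemma 1, $\varphi(T)-\psi(T')$ can cancel only $O(b_{u_j}+1)$ of the variance of $f_j$. We prove the lemma by viewing $(T,T')$ as a random edge of a graph and tracking the entropy of a random walk on that graph. ∎

Against a majority, sweeps exist whatever the topology.

**Corollary 1.** *Let $c\ge(\frac12+\gamma)n$ with $\gamma\in(0,\frac12)$. Let the inputs be i.i.d., and let $f(x_u)\in\mathbb R^d$ have mean zero and covariance at most $I_d$. Every $(c,\varepsilon,\delta)$-network DP protocol of cost $b$ satisfies*
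$$\Big\|\mathbb E\Big[\sum_u f(x_u)\,\Big|\,Y\Big]\Big\|^2\le\frac n\gamma\big(12e^\varepsilon(b+1)+8\delta d\big).\tag{1}$$

To interpret (1), take any regular $d$-parameter model with score $s$ and invertible per-sample Fisher information $J$. The output has score $\mathbb E[\sum_us(x_u)|Y]$. Call its Fisher information $J_Y$. Choosing $f=J^{-1/2}s$ gives, for $\varepsilon\le1$ and $\delta\le1/d$,
$$\operatorname{tr}(J^{-1}J_Y)=O\big(n(b+1)/\gamma\big).$$
This trace is $nd$ for the raw data and $O(n\varepsilon^2)$ under LDP.

### 3.2 Discrete Histogram Computation

Let $x_u\in[L]$, and let $h_l$ be the number of users holding $l$. The *error* of an estimate $\hat h$ is the maximum of $\mathbb E(\hat h_l-h_l)^2$ over inputs and bins. The next two results are proved in Appendix C.

**Theorem 2.** *Let $c\ge(\frac12+\gamma)n$, $\varepsilon\le1$ and $\delta\le\gamma/32$. If $L\ge132(b+1)/\gamma$, every $(c,\varepsilon,\delta)$-network DP histogram protocol of cost $b$ has error at least*
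$$\frac{\gamma n}{532\,(b+1)}.$$

For fixed $\gamma$, reaching the curator's error $O(1/\varepsilon^2)$ thus requires $b+1=\Omega(\min\{L,n\varepsilon^2\})$, even for a small constant $\delta$.

One might hope to avoid this cost by building a shuffler from peer-to-peer messages. Say that a protocol *shuffles with security $\delta_0$* if:

- it outputs the multiset of its inputs, which lie in $[n]$;
- for every admissible coalition, any two inputs that agree on the coalition and have the same multiset give views within total variation $\delta_0$.

**Corollary 2.** *Fix $\gamma\in(0,\frac18]$. Shuffling with security $\gamma/128$ against $c\ge(\frac12+\gamma)n$ colluders requires $\Omega(n^2)$ private bits in total.*

The quadratic cost of dining-cryptographers networks (Chaum, 1988) is therefore unavoidable in this setting.

### 3.3 Vector Averaging and Optimization

Now let the $x_u$ lie in the unit ball of $\mathbb R^d$, as clipped gradients do. The *error* is the worst-case value of $\mathbb E|Y-\frac1n\sum_ux_u|^2$. A curator achieves $\tilde O(\alpha_0^2)$, where
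$$\alpha_0=\frac{\sqrt d}{n\varepsilon}.$$
When $d\gg n\varepsilon^2$, this exceeds the sampling error $1/n$, and a different argument is needed.

**Theorem 3.** *Let $c\ge n/2$, $\varepsilon\le1$, $\delta\le\varepsilon^2/d$ and $\alpha_0\le1$. If a $(c,\varepsilon,\delta)$-network DP averaging protocol has cost $b$ and error $\alpha^2$, then*
$$\alpha^2+\frac1n=\Omega\Big(\min\Big\{\frac d{b+1}\,\alpha_0^2,\ \alpha_0\Big\}\Big).$$

*Sketch of proof* (see Appendix D). We draw the data around a random center. An accurate estimate of the center must correlate with a typical user's input. After that user is moved across the cut, the corresponding correlation vanishes. Adding Gaussian side information makes the estimate stable under this move when the user communicates little. Privacy then shows that the original correlation was small. ∎

Suppose that $d\ge Cn\varepsilon^2$ for a large constant $C$. Then error $O(\alpha_0^2)$ requires $b+1=\Omega(d)$ as $\alpha_0\to0$. With a trusted server, $\tilde O(1+n\varepsilon^2)$ bits per user give error $\tilde O(\alpha_0^2)$ (Chen et al., 2023b).

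For the loss $\frac12|w-x_u|^2$, the excess empirical risk is half the averaging error. The theorem therefore also bounds the total communication of any private method for strongly convex optimization.

### 3.4 Discussion

Theorem 1 does not always need a large coalition.

- **Thin graphs.** Suppose that private messages only join users $u,v$ with $|u-v|\le c$. The cut after user $j$ is seen by the $c$ users just before it, and also by the $c$ users just after it. Hence $A_j=\{1,\dots,j\}$ is a sweep through everyone. With $c=1$, this covers a token that passes once from user 1 to user $n$, who publishes the result. For $L\le n\varepsilon^2$, such a token needs $\Omega(L)$ bits to give a curator-quality histogram.
- **Two servers.** Suppose that either of two servers may collude with any set of users. Taking $A_0$ to be the first server gives a sweep through all users.

Our bounds are information-theoretic, and cryptographic assumptions can circumvent them. They also assume that a receiver knows the sender. They therefore do not cover the hidden-sender variant that Cyffers and Bellet use on the complete graph.

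## 4 MATCHING PROTOCOLS

In this section any two users may open a channel, $\varepsilon\le1$, $\delta\in(0,1)$ and $\gamma$ is fixed. Proofs are in Appendix E.

### 4.1 Colluding Majority

We spread each input over $D$ signs and sample coordinates, as in Chen et al. (2020). We then aggregate by secret sharing.

- **Histograms.** Let $D\in[L,2L)$ be a power of two and $\Phi$ a $D\times D$ Hadamard matrix. The encoding $a_u$ is column $x_u$ of $\Phi$, and the decoder is $\Phi^\top/D$.
- **Vectors.** Let $D\in[2d,4d)$ be a power of two. There are an absolute constant $K$ and a matrix $U\in\mathbb R^{d\times D}$ with $UU^\top=I$ such that every $x$ in the unit ball equals $KUa/\sqrt D$ for some $a\in[-1,1]^D$ (Kashin's representation; Lyubarskii and Vershynin, 2010). The encoding $a_u$ is an unbiased rounding of $a$ to signs, and the decoder is $KU/(n\sqrt D)$.

For a power of two $m\le D$, set
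$$q=\Big\lceil\frac{\ln(2/\delta)}\gamma\Big\rceil,\quad\rho=\frac{\varepsilon^2}{8\ln(2/\delta)},\quad\sigma^2=\frac{2m}\rho,\quad Q=\big\lceil4n(1+\sigma\sqrt{qD})\big\rceil .$$

**Algorithm 1.** Private aggregation with block size $m$.

1. Publicly draw a uniform partition of $[D]$ into blocks of size $m$, a uniform block for each user, and $q$ uniform helpers from $V$, all independently.
2. Each user splits its block of $a_u$ into $q$ uniform additive shares modulo $Q$ and sends one to each helper.
3. For each coordinate, each helper adds discrete Gaussian noise $\mathcal N_{\mathbb Z}(0,\sigma^2)$ to the sum of its shares and broadcasts the result modulo $Q$.
4. Add the broadcasts, take representatives in $(-Q/2,Q/2]$, multiply by $D/m$ and decode. Clip counts to $[0,n]$, or project on the unit ball.

**Theorem 4.** *For $c\le(1-\gamma)n$, Algorithm 1 is $(c,\varepsilon,\delta)$-network DP and has cost $\tilde O(m)$. Its error is*
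$$\tilde O\Big(\frac nm+\frac L{m\varepsilon^2}\Big)\ \text{ for histograms},\qquad\tilde O\Big(\frac dm\Big(\frac1n+\alpha_0^2\Big)\Big)\ \text{ for vectors}.$$
*For $m=D$, the histogram error is $\tilde O(1/\varepsilon^2)$.*

### 4.2 Colluding Minority

**Proposition 1.** *For $c\le(\frac12-\gamma)n$ and $L\le n$, there is a $(c,\varepsilon,\delta)$-network DP histogram protocol with error $O(1/\varepsilon^2)$ and cost $\tilde O(1)$.*

### 4.3 Discussion

Theorem 4 matches Theorem 2 up to logarithms for $L\le n\varepsilon^2$. Budgets too small for $m=1$ are covered by LDP when $\varepsilon$ is constant. Theorem 4 matches Theorem 3 for $d\ge Cn\varepsilon^2$ and $\alpha_0d\le b\le d$.

Both protocols keep their stated cost if each broadcast is charged to its sender. Cost is an average, and helpers carry more than other users. The lower bounds allow this imbalance.

## 5 PERSPECTIVES

Three questions remain open. Theorem 3 stops improving below $b\approx\alpha_0d$, and we do not know the optimal error of vector averaging there. For histograms, we have not determined the cost when $c=n/2\pm o(n)$. Finally, sweeps are a sufficient condition for the obstruction. It would be useful to characterize the graphs and coalition structures on which short messages can match a curator.

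## References

- Allouah, Koloskova, El Firdoussi, Jaggi, Guerraoui (2024). The privacy power of correlated noise in decentralized learning. *ICML*.
- Barnes, Han, Özgür (2020a). Lower bounds for learning distributions under communication constraints via Fisher information. *JMLR*.
- Barnes, Chen, Özgür (2020b). Fisher information under local differential privacy. *IEEE JSAIT*.
- Beimel, Nissim, Omri (2008). Distributed private data analysis. *CRYPTO*.
- Bell, Bonawitz, Gascón, Lepoint, Raykova (2020). Secure single-server aggregation with (poly)logarithmic overhead. *CCS*.
- Benjamini, Duminil-Copin, Kozma, Yadin (2015). Disorder, entropy and harmonic functions. *Ann. Probab.*
- Ben-Or, Goldwasser, Wigderson (1988). Completeness theorems for non-cryptographic fault-tolerant distributed computation. *STOC*.
- Canonne, Kamath, Steinke (2020). The discrete Gaussian for differential privacy. *NeurIPS*.
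- Chaum (1988). The dining cryptographers problem. *J. Cryptology*.
- Chen, Kairouz, Özgür (2020). Breaking the communication-privacy-accuracy trilemma. *NeurIPS*.
- Chen, Choquette-Choo, Kairouz, Suresh (2022). The fundamental price of secure aggregation in differentially private federated learning. *ICML*.
- Chen, Özgür, Cormode, Bharadwaj (2023a). The communication cost of security and privacy in federated frequency estimation. *AISTATS*.
- Chen, Song, Özgür, Kairouz (2023b). Privacy amplification via compression. *NeurIPS*.
- Cyffers, Bellet (2022). Privacy amplification by decentralization. *AISTATS*.
- Cyffers, Even, Bellet, Massoulié (2022). Muffliato: peer-to-peer privacy amplification for decentralized optimization and averaging. *NeurIPS*.
- Cyffers, Bellet, Upadhyay (2024). Differentially private decentralized learning with random walks. *ICML*.
- Damgård, Larsen, Nielsen (2019). Communication lower bounds for statistically secure MPC, with or without preprocessing. *CRYPTO*.
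- Dwork, Smith, Steinke, Ullman, Vadhan (2015). Robust traceability from trace amounts. *FOCS*.
- El Alaoui, Montanari (2022). An information-theoretic view of stochastic localization. *IEEE Trans. Inf. Theory*.
- Erschler, Karlsson (2010). Homomorphisms to $\mathbb R$ constructed from random walks. *Ann. Inst. Fourier*.
- Ghazi, Kumar, Manurangsi, Wang (2024). Differential privacy on trust graphs. arXiv:2410.12045.
- Gilboa, Ishai (2014). Distributed point functions and their applications. *EUROCRYPT*.
- Goldreich, Karloff, Schulman, Trevisan (2006). Lower bounds for linear locally decodable codes and private information retrieval. *Comput. Complexity*.
- Guo, Shamai, Verdú (2005). Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory*.
- Koskela, Kulkarni (2025). Differential privacy of decentralized learning. arXiv:2505.19969.
- Lyubarskii, Vershynin (2010). Uncertainty principles and vector quantization. *IEEE Trans. Inf. Theory*.
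- Sabater, Bellet, Ramon (2022). An accurate, scalable and verifiable protocol for federated differentially private averaging. *Machine Learning*.

## APPENDIX

### A Proof of Lemma 1 (Entropy Bound)

We control the gradient of a heat kernel by entropy increments. This device comes from Erschler and Karlsson (2010) and Benjamini et al. (2015). We may assume $\mathcal H<\infty$.

**The walk.** Regard $e=(T,T')$ as a random edge on the disjoint union of the supports of $T$ and $T'$. Let $\pi$ be the law of a uniformly chosen endpoint. From a vertex $w$, the walk draws an edge from its conditional law given that the chosen endpoint is $w$, and moves to a uniform endpoint of that edge.

The transition operator $P$ is self-adjoint on $L^2(\pi;\mathbb R^d)$, and
$$\langle g,Pg\rangle_\pi=\tfrac14\|g(T)+g(T')\|^2,\qquad\langle g,(I-P)g\rangle_\pi=\tfrac14\|g(T)-g(T')\|^2.\tag{2}$$
In particular $0\preceq P\preceq I$. Define $h(w)=\mathbb E[Z|T=w]$ on the first side and $h(w)=-\mathbb E[Z|T'=w]$ on the second. Then
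$$\mathbb E\langle Z,g(T)-g(T')\rangle=2\langle h,g\rangle_\pi.\tag{3}$$

**Entropy increments.** Let $(W_t)$ be the stationary walk and $H_t=H(W_t|W_0)$. The walk preserves the value of $R$, so $H_t\le H(W_t|R)=\mathcal H$.

Fix $t\ge0$. Put $p=P^t(T,\cdot)$, $p'=P^t(T',\cdot)$ and
$$\Delta_t=\mathbb E\sum_w\frac{(p(w)-p'(w))^2}{p(w)+p'(w)} .$$
Take $e$ to be the edge used in the first step. Given $e$, the vertex $W_{t+1}$ is independent of $W_0$ and has law $(p+p')/2$. Since conditioning reduces entropy,
$$H_{t+1}-H_t\ge\mathbb E\Big[H\Big(\frac{p+p'}2\Big)-\frac{H(p)+H(p')}2\Big]\ge\frac{\Delta_t}4 .$$
The last step applies $\frac12[(1+r)\ln(1+r)+(1-r)\ln(1-r)]\ge r^2/2$ at each $w$, with $r=(p-p')/(p+p')$. Summing over $t$ gives
$$\sum_{t\ge0}\Delta_t\le4\mathcal H.\tag{4}$$

**Decay of $h$.** Let $v=P^th$. By self-adjointness and (3),
$$\|v\|_\pi^2=\langle h,P^tv\rangle_\pi=\tfrac12\,\mathbb E\sum_w(p(w)-p'(w))\langle Z,v(w)\rangle .$$
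The distribution $p$ depends only on $T$, and $p'$ only on $T'$. The hypothesis on $Z$ and stationarity therefore give
$$\mathbb E\sum_w(p(w)+p'(w))\langle Z,v(w)\rangle^2\le\kappa\,\mathbb E\sum_w(p(w)+p'(w))|v(w)|^2=2\kappa\|v\|_\pi^2 .$$
By Cauchy–Schwarz, $\|v\|_\pi^2\le\frac12\sqrt{2\kappa\Delta_t}\,\|v\|_\pi$. Hence $\|P^th\|_\pi^2\le\kappa\Delta_t/2$.

**Conclusion.** The sequence $\langle h,P^th\rangle_\pi$ is nonnegative and nonincreasing. For $0<r<1$, (4) gives
$$\langle h,(I-rP)^{-1}h\rangle_\pi\le2\sum_{t\ge0}\|P^th\|_\pi^2\le4\kappa\mathcal H .$$
By Cauchy–Schwarz, $\langle h,g\rangle_\pi^2\le4\kappa\mathcal H\,\langle g,(I-rP)g\rangle_\pi$. Let $r\to1$, take $g=\varphi$ on the first side and $g=\psi$ on the second, and apply (2) and (3). ∎

### B Proof of Theorem 1 and Corollary 1 (General Bound)

We use two standard facts.

**Lemma 2** (Rectangle property). *The event $\{T(A)=t\}$ is the intersection of an event on the inputs and tapes of $A$ with an event on those of $V\setminus A$. Moreover, $\mathcal O_A$ is determined by $T(A)$ and the inputs and tapes of $A$.*

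*Proof.* Feed each side the incoming messages listed in $t$, and require that it emit exactly the outgoing messages listed in $t$. By induction on rounds, both requirements hold if and only if $T(A)=t$. The same simulation recovers the messages inside $A$. ∎

**Lemma 3.** *Let $T$ have law $P_x$ given $X=x$, where $P_x(E)\le e^\varepsilon P_{x'}(E)+\delta$ for all $x,x',E$. Let $\bar P$ be the law of $T$, and put $\Lambda(x,t)=P_x(t)/\bar P(t)$. Then $P_x(\Lambda(x,\cdot)>2e^\varepsilon)\le2\delta$ for every $x$.*

*Proof.* For this event $E$, averaging over $x'$ gives $P_x(E)\le e^\varepsilon\bar P(E)+\delta\le P_x(E)/2+\delta$. ∎

*Proof of Theorem 1.*

**One user.** Fix $j$ and write $u=u_j$, $T=T(A_{j-1})$ and $T'=T(A_j)$. Let $R$ consist of the broadcasts and the messages between $A_{j-1}$ and $V\setminus A_j$. Each of $T$ and $T'$ consists of $R$ and some private messages of $u$. By the source coding inequality,
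$$H(T|R)\le b_u\ln2,\qquad H(T'|R)\le b_u\ln2.\tag{5}$$

Both channels $x_u\mapsto T$ and $x_u\mapsto T'$ satisfy the hypothesis of Lemma 3. This follows from Definitions 1 and 3, after averaging over the other inputs. Let $\Lambda,\Lambda'$ be their likelihood ratios, put $\kappa=2e^\varepsilon$, and define
$$Z=f_j\,\mathbf 1\{\Lambda(x_u,T)\le\kappa,\ \Lambda'(x_u,T')\le\kappa\}.$$
The posterior of $x_u$ given $T$ has density $\Lambda(\cdot,T)$ with respect to its prior. Hence $\mathbb E[ZZ^\top|T]\preceq\kappa I$, and likewise for $T'$. Lemma 3 also gives $\|f_j-Z\|^2\le4\delta d$.

Apply Lemma 1 with $\mathcal H\le(b_u+1)\ln2$. For every $G=\varphi(T)-\psi(T')$,
$$|\mathbb E\langle f_j,G\rangle|\le\big(\sqrt{4\kappa\mathcal H}+\sqrt{4\delta d}\big)\|G\|\le\sqrt{\Gamma_j}\,\|G\|,$$
where $\Gamma_j=12e^\varepsilon(b_u+1)+8\delta d$. Therefore
$$\|f_j-G\|^2\ge\|f_j\|^2-2\sqrt{\Gamma_j}\,\|G\|+\|G\|^2\ge\|f_j\|^2-\Gamma_j.\tag{6}$$

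**The sweep.** Let $F=\sum_if_i$ and $M_j=\mathbb E[F|\mathcal O_{A_j}]$. Views grow with the set, so $(M_j)$ is a martingale, and $M_m=F$.

By Lemma 2, the inputs outside $A_j$ are independent of $\mathcal O_{A_j}$ given $T(A_j)$. Thus
$$M_j=\sum_{i\le j}f_i+\varphi_j(T(A_j)),\qquad\varphi_j(T(A_j))=\mathbb E\Big[\sum_{i>j}f_i\,\Big|\,T(A_j)\Big].$$
It follows that
$$M_j-M_{j-1}=f_j-\big(\varphi_{j-1}(T(A_{j-1}))-\varphi_j(T(A_j))\big).$$
Orthogonality of martingale increments and (6) give
$$\sum_j\|f_j\|^2=\|F\|^2=\|M_0\|^2+\sum_j\|M_j-M_{j-1}\|^2\ge\|M_0\|^2+\sum_j\big(\|f_j\|^2-\Gamma_j\big).$$
So $\|M_0\|^2\le\sum_j\Gamma_j$. Since $Y$ is part of $\mathcal O_{A_0}$, we have $\|\mathbb E[F|Y]\|\le\|M_0\|$. ∎

*Proof of Corollary 1.* We may replace $c$ by $\min\{c,n-1\}$. Take any group of at most $2c-n+2$ users, and a set $A_0$ of $n-c-1$ other users. Adding the group one user at a time gives $|A_{j-1}|\le c$ and $|V\setminus A_j|\le c$. These two coalitions exclude $u_j$ and see $T(A_{j-1})$ and $T(A_j)$ respectively. So this is a sweep.

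Partition $V$ into at most $\lceil1/(2\gamma)\rceil\le1/\gamma$ such groups. Apply Theorem 1 to each, and use $\|\sum_{i=1}^rX_i\|^2\le r\sum_i\|X_i\|^2$. ∎

### C Proof of Theorem 2 and Corollary 2 (Histograms and Shuffling)

Draw the inputs independently and uniformly from $[k]$, and put $f(x)=\sqrt k\,(e_x-\mathbf 1/k)$. This vector has mean zero and covariance $I-\mathbf 1\mathbf 1^\top/k$. The sum $F=\sum_uf(x_u)$ equals $\sqrt k\,(h-n\mathbf 1/k)$, and $\|F\|^2=n(k-1)$.

*Proof of Theorem 2.* Take $k=\lceil132(b+1)/\gamma\rceil\le L$. Each of the two terms in (1) is at most $nk/4$. Conditional expectation minimizes squared error, so
$$\sum_{l\le k}\mathbb E(\hat h_l-h_l)^2\ge\frac{\|F\|^2-\|\mathbb E[F|Y]\|^2}k\ge\frac{n(k-1-k/2)}k\ge\frac n4 .$$
Some input and bin therefore have error at least $n/(4k)$. Finally, $k\le133(b+1)/\gamma$. ∎

*Proof of Corollary 2.* Let $n$ be large. We may assume $c=\lceil(\frac12+\gamma)n\rceil\le3n/4$. Put $k=\lfloor\gamma^2n/2^{16}\rfloor$. Each user submits its input to the shuffle with probability $1/2$, and otherwise submits a uniform dummy from $[k]$.

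**Privacy.** Fix a coalition that leaves $n'\ge n/4$ users outside it, including $u$. The other outside users submit $N\sim\mathrm{Bin}(n'-1,\frac12)$ dummies.

The multiset formed by $N$ dummies and the symbol $i$ has density $kn_i/(N+1)$ with respect to that of $N+1$ dummies, where $n_i$ counts the symbol $i$. Under the latter law, $\mathbb E(n_i-n_j)^2=2(N+1)/k$ for $i\ne j$. Changing the symbol of $u$ thus moves the multiset by at most $\sqrt{k/(2(N+1))}$ in total variation.

Since $\mathbb E[1/(N+1)]\le2/n'$, the average of this quantity is at most $\sqrt{k/n'}\le\gamma/128$. Coupling the multisets and using the security of the shuffle shows that the protocol is $(c,0,\gamma/64)$-network DP.

**Information.** Let $F'$ be the sum of $f$ over the submitted symbols, which is a function of $Y$. We have $\mathbb E\langle F,F'\rangle=n(k-1)/2$ and $\|F'\|^2=n(k-1)$. Hence $\|\mathbb E[F|Y]\|^2\ge n(k-1)/4$. Inequality (1) now gives $12(b+1)/\gamma\ge k/8-1/4$, so $b=\Omega(n)$. ∎

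### D Proof of Theorem 3 (Vector Averaging)

We combine a fingerprinting argument (Dwork et al., 2015) with Gaussian side information, as in stochastic localization (El Alaoui and Montanari, 2022).

**Lemma 4.** *Let $\zeta\sim\mathcal N(0,I_d)$, and let $\zeta\mapsto T$ satisfy the hypothesis of Lemma 3 with $\varepsilon\le1$ and $\delta\le\varepsilon^2/d$. Then $\|\mathbb E[\zeta|T]\|\le5\varepsilon$.*

*Proof.* Let $\tilde\Lambda$ be $\Lambda$ clipped to $[e^{-\varepsilon},e^\varepsilon]$. Privacy in both directions gives $\mathbb E_{\bar P}|\Lambda-\tilde\Lambda|\le2\delta$ for each $\zeta$. Writing $\mathbb E_\zeta$ for integration against the prior,
$$\mathbb E[\zeta|T]=\mathbb E_\zeta[\zeta(\tilde\Lambda-1)]+\mathbb E_\zeta[\zeta(\Lambda-\tilde\Lambda)].$$
The first vector has norm at most $e^\varepsilon-1\le2\varepsilon$, by Bessel's inequality. Since $\mathbb E_\zeta|\Lambda-\tilde\Lambda|\le1+e$, the second has squared norm at most $(1+e)\,\mathbb E_\zeta[|\zeta|^2|\Lambda-\tilde\Lambda|]$. The mean of this bound is at most $2(1+e)\delta d\le9\varepsilon^2$. ∎

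We also use the formula of Guo et al. (2005). Let $y_t=\sqrt t\,\mu+g$, where $g$ is standard Gaussian and independent of $(\mu,C)$. Then
$$I(\mu;y_{t_*}|C)=\tfrac12\int_0^{t_*}\|\mu-\mathbb E[\mu|C,y_t]\|^2dt.$$
If $C$ is a function of $C'$, subtracting two such identities gives
$$\int_0^{t_*}\big\|\mathbb E[\mu|C',y_t]-\mathbb E[\mu|C,y_t]\big\|^2dt=2I(C';y_{t_*}|C)\le2I(C';\mu|C).\tag{7}$$

**The instance.** Give input $0$ to a set $A$ of $\lfloor n/2\rfloor$ users. Draw $\mu\in[-1,1]^d$ with density $p(\mu)=\prod_i\cos^2(\pi\mu_i/2)$, which satisfies $\|\nabla\ln p\|^2=\pi^2d$. For $u\notin A$, draw independent standard Gaussians $\xi_u,\zeta_u$ and set
$$z_u=\mu+\xi_u,\qquad w_u=z_u+\zeta_u,\qquad x_u=\operatorname{sign}(w_u)/\sqrt d .$$
Given $\mu$, the vector $\sqrt d\,x_u$ has coordinatewise mean $\operatorname{erf}(\mu/2)$. Rescaling $Y$ estimates this mean with squared error at most $8d\alpha^2+4d/n$. The function $\operatorname{erf}(s/2)$ has slope at least $0.439$ on $[-1,1]$. Clipping and inverting therefore give an estimate $\hat\mu(Y)$ with
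$$\|\hat\mu-\mu\|^2\le\tau^2d,\qquad\tau^2=42(\alpha^2+1/n).$$
We may assume $\tau^2\le1/(8\pi^2)$, since otherwise the claim holds. Put $t_*=1/(8\tau^2)$.

Let $T=T(A)$. For $u\notin A$, let $T_u=T(A\cup\{u\})$, and let $R_u$ be the common part of $T$ and $T_u$ as in (5). The coalitions $A$ and $V\setminus(A\cup\{u\})$ are admissible, so both transcripts are private for $u$. For $t\le t_*$, define
$$m=\mathbb E[\mu|T,y_t],\qquad m_u=\mathbb E[\mu|R_u,y_t],\qquad m_u'=\mathbb E[\mu|T_u,z_u,y_t].$$

**Step 1: accuracy forces correlation.** The gradient in $\mu$ of the joint log-density of $(\mu,\xi,w,y_t)$ is $\nabla\ln p+\sqrt t\,g+\sum_u\zeta_u$. The estimate $m$ is a function of $w$, $y_t$ and the tapes. Since $p$ vanishes on the boundary, integration by parts gives
$$\mathbb E\Big\langle\nabla\ln p+\sqrt t\,g+\sum_u\zeta_u,\ m-\mu\Big\rangle=d .$$
We have $\|m-\mu\|^2\le\tau^2d$ and $(\pi^2+t)\tau^2\le\frac14$. By Cauchy–Schwarz,
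$$\sum_{u\notin A}\mathbb E\langle\zeta_u,m-\mu\rangle\ge d/2.\tag{8}$$

**Step 2: privacy bounds each correlation.** Applying Lemma 4 conditionally on $(\mu,z_u,y_t)$ gives
$$\mathbb E\langle\zeta_u,m-m_u\rangle\le5\varepsilon\|m-m_u\|.$$
Let $s=\mathbb E[\zeta_u|T_u,z_u,\mu,y_t]$. The same lemma gives $\|s\|\le5\varepsilon$.

By Lemma 2, the likelihood of $T_u$ is a function of $x_u$ times a function of the other inputs. The second factor cancels in Bayes' rule for $\zeta_u$, so $s$ depends only on $(T_u,z_u)$. Hence
$$\mathbb E\langle\zeta_u,m_u-\mu\rangle=\mathbb E\langle s,m_u-\mu\rangle=\mathbb E\langle s,m_u-m_u'\rangle.$$
Combining the two parts,
$$\mathbb E\langle\zeta_u,m-\mu\rangle\le5\varepsilon\big(\|m-m_u\|+\|m_u'-m_u\|\big).\tag{9}$$

**Step 3: short messages give stability.** By (5) and (7),
$$\int_0^{t_*}\|m-m_u\|^2dt\le2b_u,\qquad\int_0^{t_*}\|m_u'-m_u\|^2dt\le2b_u+2I(z_u;\mu|T_u).$$
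It remains to bound the last term. The differential entropy of $z_u$ given $T_u$ is at most $\frac d2\ln2\pi+\frac12\|z_u-\hat\mu\|^2$. Given $(T_u,\mu)$, it equals $\frac d2\ln2\pi e-I(z_u;T_u|\mu)$. Subtracting and using data processing,
$$I(z_u;\mu|T_u)\le\tfrac12\tau^2d+\mathbb E\langle\xi_u,\mu-\hat\mu\rangle+I(x_u;T_u|\mu).$$
By Lemma 4, applied given $\mu$, the middle term is at most $5\tau\sqrt d\le\frac12\tau^2d+\frac{25}2$.

For the last term, condition on $\mu$ and note that $\Lambda(x,\cdot)\le1/\mathbb P(x_u=x|\mu)$. Lemma 3 then bounds it by $\ln(2e^\varepsilon)+2\delta H(x_u|\mu)\le4$. Thus $I(z_u;\mu|T_u)\le\tau^2d+17$.

**Conclusion.** Average (8) and (9) over $t\in[0,t_*]$. By concavity of the square root and $\sum_ub_u\le nb$,
$$\frac d2\le10\varepsilon\sum_{u\notin A}\sqrt{\frac{2(b_u+\tau^2d+17)}{t_*}}\le40\,n\varepsilon\tau\sqrt{b+17+\tau^2d}.$$
If $\tau^2d\le b+17$, this gives $\tau^2=\Omega(\alpha_0^2\,d/(b+1))$. Otherwise it gives $\tau^2=\Omega(\alpha_0)$. ∎

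### E Proof of Theorem 4 and Proposition 1 (Protocols)

*Proof of Theorem 4.* The schedule is public, so the cost is at most $2qm\lceil\log_2Q\rceil$.

**Privacy.** Fix a coalition and a user $u$ outside it. Except with probability $(1-\gamma)^q\le\delta/2$, some helper is also outside it. Condition on the public coins, and reveal everything except that helper's noise, the encoding $a_u$, and the share that $u$ sent to that helper.

The other shares of $u$ are uniform and independent of $a_u$. The view is therefore a post-processing of the block of $a_u$ plus discrete Gaussian noise. This block has squared sensitivity $4m$. The release is thus zero-concentrated DP with parameter $4m/(2\sigma^2)=\rho$, and hence $(\rho+2\sqrt{\rho\ln(2/\delta)},\delta/2)$-DP (Canonne et al., 2020). The first parameter is at most $\varepsilon$.

**Accuracy.** The total noise on each coordinate is centered, with variance at most $q\sigma^2$ (Canonne et al., 2020). By Chebyshev's inequality, some coordinate wraps around modulo $Q$ with probability at most $1/n^2$. This adds at most $1$ to the histogram error and $4/n^2$ to the vector error. We can therefore analyze the estimate without reduction modulo $Q$.

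Given the partition, the users' contributions are independent and unbiased. A user with block $B$ contributes $\frac1m\sum_{i\in B}\Phi_{il}\Phi_{ix_u}$ to bin $l$. This equals $1$ if $x_u=l$. Otherwise it is the mean of $m$ draws without replacement from a balanced sign vector. Its second moment is then at most $1/m$, and is zero if $m=D$. The noise contributes at most $Dq\sigma^2/m^2=2qD/(m\rho)$. This proves the histogram bounds.

For vectors, each rescaled block has squared norm $D^2/m$, and $U$ is a contraction. The error is therefore at most
$$\frac{K^2}{n^2D}\Big(\frac{nD^2}m+\frac{D^3q\sigma^2}{m^2}\Big)=K^2\,\frac Dm\Big(\frac1n+\frac{2qD}{\rho n^2}\Big).\qquad∎$$

*Proof of Proposition 1.* Publicly draw $O(\gamma^{-2}\ln(4/\delta))$ committee members, independently and uniformly. By Hoeffding's inequality, fewer than half belong to a given coalition, except with probability $\delta/4$.

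An honest-majority committee can evaluate a randomized circuit on secret-shared inputs while revealing only its output. The communication is the circuit size times a polynomial in the committee size (Ben-Or et al., 1988).

Users share their symbols with the committee. The circuit computes the histogram by sorting and counting, which takes $\tilde O(n+L)$ gates. It then adds to each count the difference of two independent geometric variables of ratio $e^{-\varepsilon/2}$. This mechanism is $\varepsilon$-DP and has error $O(1/\varepsilon^2)$.

The binary digits of a geometric variable are independent. Dropping the high digits and rounding the remaining probabilities down samples all the noise within total variation $\delta/8$, using $\tilde O(L)$ gates. This can only decrease each geometric variable, so the error bound is preserved. The total additive privacy parameter is at most $\delta/4+(1+e)\delta/8\le\delta$, and the cost is $\tilde O(1+L/n)$. ∎
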